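\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathbf A}
\newcommand{\F}{\mathbf F}
\newcommand{\I}{\mathbf I}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\bL}{\mathbf L}
\newcommand{\bv}{\mathbf v}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tk}[1]{\llbracket #1\rrbracket}
\newcommand{\hn}[1]{\|#1\|_{H_\infty}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\rank}{rank}

\title{\bf Minimax Rates for Sparse Tucker Vector Autoregression\\ with Smooth Factors on Arbitrary Graphs}
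\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia, Ng and Zhang estimate the transition tensor of a high-dimensional vector autoregression by a Tucker decomposition with a sparse core and graph-regularized orthonormal factors. Their bound on the squared error grows at least linearly in the number of series, however smooth the factors are. In this paper, we determine the minimax rate of this model for arbitrary graphs, with no logarithmic gap. The rate is explicit in the ranks, the core sparsity, the Laplacian eigenvalues and the Laplacian energy of the factors. It is attained by a penalized least squares estimator that adapts to the ranks, sparsity and smoothness, and that needs neither separated singular values nor a minimum sample size. For $m$ series on a $\nu$-dimensional grid and $T$ observations, with the other parameters fixed, the rate is $\min\{m/T,T^{-2/(\nu+2)}\}$. We also prove a sharper bound for the original Laplacian-penalized estimator, which shows that it is rate optimal on path graphs.
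\end{abstract}

\section{Introduction}

Traffic sensors, climate stations and economic panels produce many interacting time series, often with a known notion of which series are neighbors. A standard description of such data is the vector autoregressive (VAR) model of order $p$,
\begin{equation}\label{var}
\mathbf y_t=\mathbf W_1\mathbf y_{t-1}+\cdots+\mathbf W_p\mathbf y_{t-p}+\boldsymbol\varepsilon_t\in\R^m,\qquad 1\le t\le T.
\end{equation}
Its $m^2p$ coefficients can be learned from a short record only if they are structured.

For sparse transition matrices, Basu and Michailidis \cite{BM} analyzed the Lasso. For low-rank ones, Negahban and Wainwright \cite{NW} analyzed the nuclear norm penalty when $p=1$, and Y\"uksel et al.\ \cite{YEF} treated general $p$ up to logarithmic factors. Wang et al.\ \cite{WZLL} stacked the matrices $\mathbf W_l$ into a tensor $\W\in\R^{m\times m\times p}$ of Tucker rank $(r_1,r_2,r_3)$. Without further structure, the error of Tucker methods is governed by the parameter count, here $r_1r_2r_3+mr_1+mr_2+pr_3$; see \cite{HWZ} for independent data and \cite{WZL,RV} for autoregressions. None of these bounds uses a graph.

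Xia et al.\ \cite{XNZ} added a sparse core $\G$ and three graph Laplacians $\bL_i$. With $Q$ denoting the mean squared residual in (\ref{var}), their STDGR model is
\begin{equation}\label{stdgr}
\min\ \tfrac12Q(\tk{\G;\A_1,\A_2,\A_3})+\beta\|\G\|_1+\sum_{i=1}^3\alpha_i\tr(\A_i^\top\bL_i\A_i)
\quad\text{s.t. }\|\G\|_\infty\le c,\ \A_i^\top\A_i=\I_{r_i}.
\end{equation}
Suppose that the true and fitted cores have at most $s$ nonzero entries. Up to factors depending on the ranks, singular values and stability, \cite[Theorem 1]{XNZ} bounds the Frobenius error by
\begin{equation}\label{old}
\beta(\sqrt{\tilde s}+\sqrt s)+\sum_{i=1}^3\alpha_i\|\bL_i\|_F,\quad\text{provided}\quad
\beta\gtrsim\sqrt{\frac{\log(m^2p)}T},\quad \alpha_i\gtrsim\frac1{\lambda_2(\bL_i)}\sqrt{\frac{s\log(m^2p)}T}.
\end{equation}
Here $\tilde s\ge\|\W\|_0$, so $\tilde s\ge m^2p$ when $\W$ is dense. Moreover $\|\bL_1\|_F^2\ge(m-1)\lambda_2(\bL_1)^2$, so the square of (\ref{old}) is at least of order $m\log m/T$ on every graph. The theorem also requires separated singular values, connected graphs, and a condition on the errors of the estimated factors themselves.

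The closest minimax theory is that of Koltchinskii and Rangel \cite{KR}, who studied the completion of a low-rank symmetric matrix that is smooth on a graph. They assume bounded ratios of consecutive nonzero Laplacian eigenvalues, and their bounds match up to logarithms under further conditions. Cai et al.\ \cite{CLM} gave entropy bounds for constrained principal subspaces. Recently, Huang et al.\ \cite{HCYY} obtained upper bounds for convex tensor recovery with low-rank, group-sparse and Laplacian penalties. These three works concern independent observations and have no sparse core.

\subsection{Our Proposal}

In this paper, we determine how much a sparse core and graph smoothness can reduce the error in (\ref{var}). We penalize the support of the core, together with the rank and the bandwidth of the high-frequency part of each factor. Theorem \ref{upper} bounds the error of this estimator for every stable Gaussian VAR, every triple of graphs and every $T$. Theorem \ref{minimax} gives a matching lower bound. Theorem \ref{lap} returns to (\ref{stdgr}) and replaces (\ref{old}) by a bound in terms of an effective dimension of the graphs.

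Several tools are borrowed. Penalizing rank times bandwidth, and writing the rate in max--min form, go back to \cite{KR}, and the model selection scheme follows \cite{BBM}. An operator norm constraint on the fitted filter is used in \cite{YEF}. Lemma \ref{poly} is a weighted form of the norming set argument for polynomials \cite{Br,AP}; norming sets were applied to tensor sketching in \cite{ZK}. Identity (\ref{ident}) is familiar from principal component analysis \cite{RW}, and the perturbation of factors in the lower bound is in the spirit of \cite{VL}. The main new step is Lemma \ref{approx}. It shows that an orthonormal factor of low energy can move, up to a small error, only inside a spectral window on both sides of the $r_i$-th eigenvalue. This is what makes the bounds match for every spectrum.

Section \ref{sec2} presents the estimator and its optimality, Section \ref{sec3} treats (\ref{stdgr}), Section \ref{sec4} gives examples, and Section \ref{sec5} concludes. The theorems are proved in the appendices.

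\subsection{Preliminaries}

Table \ref{tab} lists the notation. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line. A subscript $\rho$ or $\nu$ indicates dependence on that parameter. We use $0\log(1/0)=0$ and $x/0=\infty$ for $x>0$.

\begin{table}[ht]
\centering\small
\caption{Notation.}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n_1,n_2,n_3$; $R$ & $m,m,p$; the product $r_1r_2r_3$\\
$\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_0$ & spectral norm, Frobenius norm, number of nonzero entries\\
$\V_{(i)}$, $\V^{\langle l\rangle}$ & mode-$i$ unfolding, $l$-th frontal slice\\
$\tk{\G;\A_1,\A_2,\A_3}$ & $\G\times_1\A_1\times_2\A_2\times_3\A_3$\\
$\mathbf x_t$ & $(\mathbf y_{t-1}^\top,\dots,\mathbf y_{t-p}^\top)^\top$\\
$Q(\V)$ & $T^{-1}\sum_{t=1}^T\|\mathbf y_t-\V_{(1)}\mathbf x_t\|_2^2$\\
$\|\V\|_T^2$, $\|\V\|_\Gamma^2$ & $T^{-1}\sum_{t=1}^T\|\V_{(1)}\mathbf x_t\|_2^2$ and its expectation for fixed $\V$\\
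$\V[z]$, $\hn\V$ & $\sum_{l=1}^p\V^{\langle l\rangle}z^l$ and $\max_{|z|=1}\|\V[z]\|$\\
$\lambda_{i,k}$, $\bv_{i,k}$ & eigenvalues of $\bL_i$ in increasing order, orthonormal eigenvectors\\
\bottomrule
\end{tabular}
\end{table}

The quantity $\|\V-\W\|_\Gamma^2$ is the excess one-step forecasting risk of $\V$. Since $\V[z]=\V_{(1)}((z,\dots,z^p)^\top\otimes\I_m)$, we have
\begin{equation}\label{hinf}
\hn\V\le\sqrt p\,\|\V_{(1)}\|\le\sqrt p\,\|\V\|_F .
\end{equation}
The Laplacians are deterministic, and the graphs may be disconnected. For $\A\in\R^{n_i\times r_i}$ with orthonormal columns, define the \emph{excess energy}
\[
\en_i(\A)=\tr(\A^\top\bL_i\A)-\sum_{k\le r_i}\lambda_{i,k}\ge0 .
\]
This is the graph penalty in (\ref{stdgr}) minus its smallest possible value.

\section{Sparse Tucker Decomposition with Graph Spectral Regularization}\label{sec2}

A \emph{candidate} $\theta=(\mathcal H,\F_1,\F_2,\F_3)$ consists of a core $\mathcal H\in\R^{k_1\times k_2\times k_3}$ and factors $\F_i\in\R^{n_i\times k_i}$, of any sizes $1\le k_i\le n_i$. The factors need not be orthonormal. Write $\V_\theta=\tk{\mathcal H;\F_1,\F_2,\F_3}$.

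Let $\F_i^+$ be the matrix whose $j$-th row is $\bv_{i,k_i+j}^\top\F_i$, for $1\le j\le n_i-k_i$. It holds the graph Fourier coefficients of $\F_i$ beyond the first $k_i$. Let $h(\F_i)$ be its rank and $q(\F_i)$ the index of its last nonzero row, both being zero if there is no such row. The complexity of $\theta$ is
\[
d(\theta)=\|\mathcal H\|_0\log\frac{ek_1k_2k_3}{\|\mathcal H\|_0}+\sum_{i=1}^3\big(k_i^2+h(\F_i)q(\F_i)\big).
\]
Given $b,\gamma>0$, we consider
\begin{equation}\label{est}
\min_\theta\ Q(\V_\theta)+\frac{\gamma\,d(\theta)}T\qquad\text{s.t. }\hn{\V_\theta}\le b .
\end{equation}
Let $\widehat\theta$ be feasible with objective within $\gamma/T$ of the infimum, and put $\widehat\W=\V_{\widehat\theta}$. A measurable choice exists, because the infimum can be taken over a fixed countable set.

\subsection{Non-asymptotic Error Bound}

We use two assumptions.

\begin{assumption}\label{a1}
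The errors $\boldsymbol\varepsilon_t$ are i.i.d.\ $N(0,\Sig)$ with $\Sig\succ0$, the matrix $\I_m-\W[z]$ is invertible for $|z|\le1$, and $\mathbf y_{1-p},\dots,\mathbf y_T$ are observed from the stationary solution of (\ref{var}).
\end{assumption}

\begin{assumption}\label{a2}
$\W=\tk{\G;\A_1,\A_2,\A_3}$, where $\A_i\in\R^{n_i\times r_i}$ has orthonormal columns and
\[
\|\G\|_0\le s,\qquad\|\G_{(i)}\|\le\sigma_i,\qquad\en_i(\A_i)\le E_i\qquad(i=1,2,3)
\]
for an integer $1\le s\le R$ and numbers $\sigma_i,E_i>0$.
\end{assumption}

Assumption \ref{a1} is the stable Gaussian setting of \cite{BM,XNZ}. Stability is written for $|z|=1$ in \cite{XNZ}; the closed disc is what makes $\boldsymbol\varepsilon_t$ independent of $\mathbf x_t$, which is needed there as well. Assumption \ref{a2} only names parameters, since every tensor satisfies it for some values.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme squared singular values of $\I_m-\W[z]$ over $|z|=1$. Put $\varpi=\lambda_{\min}(\Sig)/\mu_{\max}$ and $\omega=\|\Sig\|/\mu_{\min}$. The covariance matrix of any finite stretch of the process has its spectrum in $[\varpi,\omega]$ \cite[Proposition 2.3]{BM}. As $\operatorname{Cov}(\mathbf y_t)\succeq\Sig$, it follows that
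\begin{equation}\label{equiv}
\varpi\|\V\|_F^2\le\|\V\|_\Gamma^2\le\omega\|\V\|_F^2,\qquad\|\Sig\|\le\omega .
\end{equation}
The rate is built from
\begin{equation}\label{Phi}
d_0=s\log\frac{eR}s+\sum_{i=1}^3r_i^2,\qquad
\Phi_i=\max_{\substack{1\le h\le r_i\\1\le q\le n_i-r_i}}\min\left\{\frac{hq}T,\ \sigma_i^2(h\wedge q),\ \frac{\sigma_i^2E_i}{\lambda_{i,r_i+q}-\lambda_{i,r_i+1-h}}\right\},
\end{equation}
with $\Phi_i=0$ if $r_i=n_i$. To read $\Phi_i$, start from the first $r_i$ eigenvectors and tilt the last $h$ of them toward the next $q$. The three entries are the statistical cost of the tilt, the limit set by orthonormality, and the limit set by the energy.

\begin{theorem}\label{upper}
Suppose that Assumption \ref{a1} holds, $b\ge\hn\W$ and $\gamma\ge C_0\,\omega(1+b)^2$. For every $T\ge1$ and $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{oracle}
\|\widehat\W-\W\|_\Gamma^2\le\inf_{\theta\text{ feasible}}\left\{3\|\V_\theta-\W\|_\Gamma^2+\frac{5\gamma(d(\theta)+u)}T\right\}.
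\end{equation}
If also Assumption \ref{a2} holds and $b\ge\min\{\sqrt p\,\sigma_1,\ \hn\W+\sqrt{5p\Phi_3}\}$, then on the same event
\begin{equation}\label{rate}
\varpi\|\widehat\W-\W\|_F^2\le\|\widehat\W-\W\|_\Gamma^2\le25\gamma\left(\frac{d_0+u}T+\Phi_1+\Phi_2+\Phi_3\right).
\end{equation}
\end{theorem}

\subsection{Minimax Optimality}

Fix ranks and a sparsity level with
\[
1\le r_i\le n_i,\qquad r_i^2\le R,\qquad\max_ir_i\le s\le R .
\]
These relations are automatic when the $r_i$ are the exact Tucker ranks of a nonzero tensor whose core has $s$ nonzero entries. Fix $E_1,E_2,E_3>0$ and an amplitude $B>0$. Let $\Theta$ be the set of all tensors satisfying Assumption \ref{a2} with $\sigma_i=B/\sqrt{r_i}$. Its members have $\|\W\|_F\le B$.

\begin{theorem}\label{minimax}
Let $\Sig=\I_m$, $T\ge p$ and $\sqrt p\,\sigma_1\le\rho<1$. Then, for arbitrary $\bL_1,\bL_2,\bL_3$,
\[
\inf_{\overline\W}\sup_{\W\in\Theta}\E\|\overline\W-\W\|_F^2\ \asymp_\rho\ \Psi:=\min\Big\{B^2,\frac{d_0}T\Big\}+\Phi_1+\Phi_2+\Phi_3,
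\]
where the infimum is over all estimators and the constants depend only on $\rho$. The same holds for the loss $\|\cdot\|_\Gamma^2$. If $B^2\ge1/T$, the rate is attained by (\ref{est}) with $b=1$ and $\gamma=4C_0(1-\rho)^{-2}$, without knowledge of $r_i$, $s$, $E_i$ or $B$. Otherwise it is attained by the zero tensor.
\end{theorem}

By (\ref{hinf}), the condition $\sqrt p\,\sigma_1<1$ makes every member of $\Theta$ stable. For equal ranks it is also necessary for this. Indeed, a single core entry $p^{-1/2}$ attached to three constant unit vectors produces a unit root.

\begin{remark}
We compare these results with the earlier bounds.
\begin{itemize}
\item Relative to \cite[Theorem 1]{XNZ}, the bound (\ref{rate}) contains none of $\tilde s$, $\|\bL_i\|_F/\lambda_2(\bL_i)$, $\log(m^2p)$ or the inverse singular values of $\W_{(i)}$. Assumptions 4 and 5 of that paper, connectivity and the sample size condition are not needed.
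\item We always have $d_0+T\sum_i\Phi_i\le R+\sum_in_ir_i$. Thus the rate never exceeds the Tucker parameter count divided by $T$, which is the benchmark in \cite{HWZ,WZL,RV}. Section \ref{sec4} shows that it can be smaller by an unbounded factor.
\item The rate in \cite{KR} involves one cutoff index. The rate (\ref{Phi}) involves two, and needs no regularity of the spectrum. Section \ref{comm} shows that the second index matters.
\item Core sparsity replaces $R$ by $s\log(eR/s)$, but it cannot remove the terms $r_i^2$. They are the cost of finding the bases in which the core is sparse, and they remain as $E_i\to0$.
\end{itemize}
\end{remark}

\section{Error Bound for Graph Laplacian Regularization}\label{sec3}

We now analyze model (\ref{stdgr}) itself. Put $D=R+\sum_in_ir_i$ and define the effective dimension
\[
N=R+\sum_{i=1}^3r_i\sum_{k=1}^{n_i}\min\left\{1,\frac{\omega c^2R}{\alpha_i(\lambda_{i,k}-\lambda_{i,r_i})_+}\right\}\le D .
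\]

\begin{theorem}\label{lap}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, $c\ge\min_i\sigma_i$, $u>0$ and $T\ge C_1(\omega/\varpi)p(D+u)$. Fix any $\alpha_i>0$ and $\beta\ge0$. With probability at least $1-e^{-u}$, the tensor $\widetilde\W$ given by any global minimizer of (\ref{stdgr}) satisfies
\begin{equation}\label{lapb}
\varpi\|\widetilde\W-\W\|_F^2+\|\widetilde\W-\W\|_T^2\le C\left(\frac{\|\Sig\|(N+u)}T+\sum_{i=1}^3\alpha_iE_i+\frac{\beta^2R}\varpi\right).
\end{equation}
If only $c\ge\|\G\|_\infty$ is assumed, or if the fitted core is constrained to have at most $s$ nonzero entries, then (\ref{lapb}) holds with $\beta\|\G\|_1$ as its last term.
\end{theorem}

No lower bound on $\alpha_i$ or $\beta$ is required, and again Assumptions 4 and 5 of \cite{XNZ} are not used. For fixed $p$, ranks and stability constants, the sample size condition reads $T\gtrsim m$. This is also what \cite{XNZ} requires when the error tensor is dense.

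Both (\ref{stdgr}) and (\ref{est}) are nonconvex. When $r_1$ and $p$ are bounded and the parameters are known, a simpler method suffices.

\begin{proposition}\label{rrr}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Put $D'=r_1p\sum_{i=1}^2(r_i+T\Phi_i)$, and let $u>0$ and $T\ge C_1(\omega/\varpi)p(D'+u)$. There are projectors $\bP_1,\bP_2$, determined by $(\bL_i,r_i,\sigma_i,E_i,T)$, with the following property. With probability at least $1-e^{-u}$, any minimizer of $Q(\V)$ subject to $\V=\V\times_1\bP_1\times_2\bP_2$ and $\rank\V_{(1)}\le r_1$ satisfies $\|\V-\W\|_\Gamma^2\le C\omega(D'+u)/T$.
\end{proposition}

This minimization is a reduced-rank regression, which a singular value decomposition solves.

\section{Examples}\label{sec4}

In this section we consider a mode $i\in\{1,2\}$ and omit its index.

\subsection{Grid Graphs}

Let $\bL$ be $\ell^2$ times the Laplacian of the grid $\{1,\dots,\ell\}^\nu$, so that $m=\ell^\nu$. With this scaling, unit vectors sampled from a fixed smooth function have bounded energy.

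\begin{corollary}
For this graph,
\[
\frac{r^2}T+\Phi\ \asymp_\nu\ \frac{r^2}T+\min\left\{\frac{rm}T,\ r\sigma^2,\ (\sigma^2E)^{\frac\nu{\nu+2}}\Big(\frac rT\Big)^{\frac2{\nu+2}}\right\}.
\]
\end{corollary}

\begin{proof}
The eigenvalues are $4\ell^2\sum_{a=1}^\nu\sin^2(\pi j_a/2\ell)\asymp\|j\|_2^2$ for $j\in\{0,\dots,\ell-1\}^\nu$, so $\lambda_k\asymp_\nu(k-1)^{2/\nu}$. Hence there is $K_\nu\ge1$ such that $\lambda_{r+q}-\lambda_{r+1-h}\asymp_\nu q^{2/\nu}$ whenever $q\ge K_\nu r$. Terms of (\ref{Phi}) with smaller $q$ are at most $K_\nu r^2/T$. For the other $q$, the maximum over $h$ has the order of $\min\{rq/T,r\sigma^2,\sigma^2Eq^{-2/\nu}\}$. This is at most the displayed minimum, and has its order at $q=\lfloor(\sigma^2ET/r)^{\nu/(\nu+2)}\rfloor\wedge(m-r)$. If that $q$ is below $K_\nu r$, the displayed minimum is $O_\nu(r^2/T)$.
\end{proof}

Let both spatial modes carry this graph, and fix $p$, the ranks, $B$ and the $E_i$. The minimax risk is then of order
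\[
\min\{m/T,\ T^{-2/(\nu+2)}\},
\]
so consistent estimation is possible however fast $m$ grows. In contrast, the square of (\ref{old}) is at least of order $m^{1+4/\nu}\log m/T$. The lower bound also shows that the rate $s\log(m^2p)/T$, which \cite{XNZ} states under the condition $\tilde s\le s$, cannot extend to dense smooth factors.

For the path ($\nu=1$), the choice $\alpha_i=T^{-2/3}$ gives $N\lesssim T^{1/3}$, and $\alpha_i=1/T$ gives $N\lesssim m$. With the better of these choices and $\beta\le T^{-1/2}$, Theorem \ref{lap} shows that STDGR attains the minimax rate in probability once $T\gtrsim m$.

\subsection{Community Graphs}\label{comm}

Let the graph consist of $K$ disjoint cliques of equal size. Its eigenvalues are $0$, with multiplicity $K$, and a single value $\lambda>0$. Suppose that $K\le r\le m/2$ and $\sigma^2T\ge m$. The denominator in (\ref{Phi}) is zero for $h\le r-K$ and is $\lambda$ otherwise, so
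\[
\Phi\asymp\frac{(r-K)m}T+\min\left\{\frac{rm}T,\frac{\sigma^2E}\lambda\right\}.
\]
For $r=K+1$ and small $E$ this is $m/T$. A frequency cutoff alone must keep the whole spectrum here, and so counts $rm$ parameters.

\section{Concluding Remarks}\label{sec5}

We have found the minimax rate, up to constants, for VAR models with a sparse Tucker core and factors of bounded Laplacian energy on arbitrary graphs. We have also sharpened the guarantee for STDGR.

Some questions remain open. We do not have a polynomial-time method with the optimal dependence on growing ranks and lag order. We do not claim that Theorem \ref{lap} is sharp on every graph. Finally, our constants depend on the stability margin, and Laplacians estimated from the same data are not covered.

\section*{Appendix A. Auxiliary Lemmas}

\begin{lemma}\label{poly}
Let $Z$ be a random polynomial of degree at most $14$ on $\R^n$, let $w\ge0$ be a deterministic continuous function, and let $k\ge n$ be an integer. If $\|Z(\theta)\|_{L^k}\le w(\theta)$ for every $\theta$, then with probability at least $1-e^{-k}$ we have $|Z(\theta)|\le15e^2w(\theta)$ for all $\theta$.
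\end{lemma}

\begin{proof}
Replacing $w$ by $w+\epsilon$ and letting $\epsilon\downarrow0$, we may assume $w>0$. Fix a finite set $K\subset\R^n$. The functions $f/w^k$ on $K$, with $f$ a polynomial of degree at most $14k$, form a space of dimension
\[
M\le\binom{n+14k}n\le\binom{15k}k\le(15e)^k .
\]
Take a basis $g_1,\dots,g_M$ and points $\theta_1,\dots,\theta_M\in K$ maximizing $|\det(g_a(\theta_j))|$. By Cramer's rule, the Lagrange interpolation functions of these points are bounded by $1$ on $K$. Hence $\max_K|g|\le\sum_j|g(\theta_j)|$ for every $g$ in the space. Taking $g=(Z/w)^k$ gives $\E\max_K|Z/w|^k\le(15e)^k$. Let $K$ increase to a countable dense set and apply Markov's inequality.
\end{proof}

Put $\Lambda(\Delta)=T^{-1}\sum_t\langle\boldsymbol\varepsilon_t,\Delta_{(1)}\mathbf x_t\rangle$, so that
\begin{equation}\label{loss}
Q(\W+\Delta)-Q(\W)=\|\Delta\|_T^2-2\Lambda(\Delta).
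\end{equation}

\begin{lemma}\label{dev}
Suppose that Assumption \ref{a1} holds. Let $\mathfrak S\subset\R^{m\times m\times p}$ be the image of $\R^n$ under a polynomial map of degree at most $7$, and let $x\ge n\ge1$. Put
\[
\psi(\Delta)=\sqrt{x/T}\,\|\Delta\|_\Gamma+(x/T)\sqrt\omega\,\hn\Delta .
\]
With probability at least $1-2e^{-x}$, all $\Delta\in\mathfrak S$ satisfy
\begin{equation}\label{dev1}
|\Lambda(\Delta)|\le C\|\Sig\|^{1/2}\psi(\Delta),\qquad
\big|\|\Delta\|_T^2-\|\Delta\|_\Gamma^2\big|\le C\sqrt\omega\,\hn\Delta\,\psi(\Delta).
\end{equation}
If $4T\ge C_1(\omega/\varpi)px$ and $C_1$ is large enough, then on this event
\begin{equation}\label{dev2}
|\Lambda(\Delta)|\le C\sqrt{\|\Sig\|x/T}\,\|\Delta\|_\Gamma,\qquad
\tfrac12\|\Delta\|_\Gamma^2\le\|\Delta\|_T^2\le\tfrac32\|\Delta\|_\Gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write the stacked observations as $\boldsymbol\Omega^{1/2}\xi$, where $\xi$ is standard Gaussian and $\|\boldsymbol\Omega\|\le\omega$. Then $(\boldsymbol\varepsilon_t)_{t=1}^T=\mathbf M_0\xi$ and $(\Delta_{(1)}\mathbf x_t)_{t=1}^T=\mathbf M\xi$, where
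\[
\|\mathbf M_0\|^2=\|\Sig\|,\qquad\|\mathbf M\|_F^2=T\|\Delta\|_\Gamma^2,\qquad\|\mathbf M\|\le\sqrt\omega\,\hn\Delta .
\]
The last bound holds because $\mathbf M\boldsymbol\Omega^{-1/2}$ is a finite section of the convolution operator with symbol $\Delta[z]$. Also $\E\Lambda(\Delta)=0$, since $\boldsymbol\varepsilon_t$ is independent of $\mathbf x_t$.

The Hanson--Wright inequality \cite{RuV} gives $\|\xi^\top\mathbf K\xi-\tr\mathbf K\|_{L^k}\le C(\sqrt k\|\mathbf K\|_F+k\|\mathbf K\|)$ for every square matrix $\mathbf K$. Take $k=\lceil x\rceil$, and $\mathbf K=\mathbf M_0^\top\mathbf M/T$ or $\mathbf M^\top\mathbf M/T$. This proves (\ref{dev1}) in $L^k$ for each fixed $\Delta$. Both $\Lambda(\Delta)$ and $\|\Delta\|_T^2-\|\Delta\|_\Gamma^2$ are polynomials of degree at most $14$ in the parameters of $\Delta$, so Lemma \ref{poly} makes the bounds uniform. Finally, (\ref{hinf}) and (\ref{equiv}) give $\sqrt\omega\hn\Delta\le\sqrt{p\omega/\varpi}\,\|\Delta\|_\Gamma$, which yields (\ref{dev2}).
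\end{proof}

Next we record two consequences of low energy, omitting the mode index. Let $\A\in\R^{n\times r}$ have orthonormal columns, with $r<n$, and put $a_k=\|\A^\top\bv_k\|_2^2\in[0,1]$. Since $\sum_ka_k=r$, we have $\sum_{k>r}a_k=\sum_{k\le r}(1-a_k)$. Hence, for every real $\mu$,
\begin{equation}\label{ident}
\en(\A)=\sum_{k\le r}(\mu-\lambda_k)(1-a_k)+\sum_{k>r}(\lambda_k-\mu)a_k .
\end{equation}
All terms are nonnegative for $\mu=\lambda_r$ and for $\mu=\lambda_{r+1}$. Therefore
\begin{equation}\label{two}
\sum_{k>r}(\lambda_k-\lambda_r)a_k\le\en(\A),\qquad\sum_{k\le r}(\lambda_{r+1}-\lambda_k)(1-a_k)\le\en(\A).
\end{equation}

\begin{lemma}\label{approx}
Under Assumption \ref{a2}, for each $i$ there is an orthogonal projector $\bP_i$ such that
\[
\sigma_i^2\|(\I-\bP_i)\A_i\|_F^2+h(\bP_i\A_i)\,q(\bP_i\A_i)/T\le5\Phi_i .
\]
\end{lemma}

\begin{proof}
Omit the index $i$. If $r=n$, take $\bP=\I$. Otherwise $\Phi>0$, and we define
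\[
\tau=\frac{\sigma^2E}{2\Phi},\qquad h=\#\{k\le r:\lambda_{r+1}-\lambda_k<\tau\},\qquad q=\#\{k>r:\lambda_k-\lambda_r<\tau\}.
\]
By (\ref{two}),
\begin{equation}\label{tails}
\sigma^2\sum_{k>r+q}a_k\le2\Phi,\qquad\sigma^2\sum_{k\le r-h}(1-a_k)\le2\Phi .
\end{equation}

\emph{Case 1: $\sigma^2(h\wedge q)\le\Phi$.} Let $\bP$ project onto the span of $\bv_1,\dots,\bv_r$. Then $h(\bP\A)=0$ and $\|(\I-\bP)\A\|_F^2=\sum_{k>r}a_k=\sum_{k\le r}(1-a_k)$. By (\ref{tails}), $\sigma^2$ times this quantity is at most $\sigma^2(h\wedge q)+2\Phi\le3\Phi$.

\emph{Case 2: $\sigma^2(h\wedge q)>\Phi$.} Then $h,q\ge1$ and
\[
\lambda_{r+q}-\lambda_{r+1-h}\le(\lambda_{r+q}-\lambda_r)+(\lambda_{r+1}-\lambda_{r+1-h})<2\tau .
\]
For this pair $(h,q)$, the second and third entries in (\ref{Phi}) both exceed $\Phi$. Hence $hq/T\le\Phi$.

Let $\boldsymbol\Pi$ be an orthogonal projector on $\R^r$ of rank $r-h$ whose range contains $\A^\top\bv_k$ for all $k\le r-h$. Let $\bP'$ project onto the span of $\bv_{r+1},\dots,\bv_{r+q}$. Let $\bP$ project onto the span of $\bv_1,\dots,\bv_r$ and the columns of $\bP'\A(\I-\boldsymbol\Pi)$. The last matrix has rank at most $h$, so $h(\bP\A)\le h$ and $q(\bP\A)\le q$. Since $(\I-\bP)\bP'\A=(\I-\bP)\bP'\A\boldsymbol\Pi$,
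\[
\|(\I-\bP)\A\|_F^2\le\sum_{k>r+q}a_k+\|\bP'\A\boldsymbol\Pi\|_F^2 .
\]
Moreover,
\[
\|\bP'\A\boldsymbol\Pi\|_F^2\le\|\A\boldsymbol\Pi\|_F^2-\sum_{k\le r-h}\|\boldsymbol\Pi\A^\top\bv_k\|_2^2=\sum_{k\le r-h}(1-a_k).
\]
Now (\ref{tails}) gives $\sigma^2\|(\I-\bP)\A\|_F^2\le4\Phi$.
\end{proof}

Orthogonal projectors acting on different modes commute. Hence, if $\V=\tk{\mathcal H;\F_1,\F_2,\F_3}$ has orthonormal factors, then
\begin{equation}\label{proj}
\|\V-\V\times_1\bP_1\times_2\bP_2\times_3\bP_3\|_F^2\le\sum_i\|\V\times_i(\I-\bP_i)\|_F^2\le\sum_i\|\mathcal H_{(i)}\|^2\|(\I-\bP_i)\F_i\|_F^2 .
\end{equation}

The following lemma compares two cores without any gap between singular values.

\begin{lemma}\label{align}
Let $\W=\tk{\G;\A_1,\A_2,\A_3}$ and $\widetilde\W=\tk{\widetilde\G;\widetilde\A_1,\widetilde\A_2,\widetilde\A_3}$ have orthonormal factors of the same sizes. There are orthogonal matrices $\mathbf O_i$ and a core $\G'$ such that $\W=\tk{\G';\A_1\mathbf O_1,\A_2\mathbf O_2,\A_3\mathbf O_3}$ and $\|\G'-\widetilde\G\|_F\le\sqrt2\,\|\W-\widetilde\W\|_F$.
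\end{lemma}

\begin{proof}
By the polar decomposition, choose $\mathbf O_i$ so that $\widetilde\A_i^\top\A_i\mathbf O_i$ is positive semidefinite. The Kronecker product $\mathbf K$ of these three matrices satisfies $0\preceq\mathbf K\preceq\I$. Let $\G'=\tk{\G;\mathbf O_1^\top,\mathbf O_2^\top,\mathbf O_3^\top}$, and let $g,\tilde g$ be the vectorizations of $\G',\widetilde\G$. Then
\begin{align*}
\|\W-\widetilde\W\|_F^2&=(g-\tilde g)^\top\mathbf K(g-\tilde g)+g^\top(\I-\mathbf K)g+\tilde g^\top(\I-\mathbf K)\tilde g\\
&\ge(g-\tilde g)^\top\big(\mathbf K+\tfrac12(\I-\mathbf K)\big)(g-\tilde g)\ge\tfrac12\|g-\tilde g\|_2^2 .\qedhere
\end{align*}
\end{proof}

For $1\le k\le n$, let $\mathbb S(n,k)$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $k$ nonzero entries. We identify matrices and tensors with their vectorizations.

\begin{lemma}\label{fano}
In the setting of Theorem \ref{minimax}, there is $c_\rho>0$ with the following property. Let $\mathbb S'=-\mathbb S'$ be a subset of $\mathbb S(n,k)$ containing at least half of its elements. Suppose that tensors $\W_S\in\Theta$, $S\in\mathbb S'$, satisfy
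\[
\frac{\delta\|S-S'\|_2}{2\sqrt k}\le\|\W_S-\W_{S'}\|_F\le4\delta,\qquad T\delta^2\le c_\rho k\log\frac{en}k .
\]
Then the minimax risk over $\Theta$ is at least $\delta^2/C$.
\end{lemma}

\begin{proof}
We first bound the Kullback--Leibler divergence between the laws of the data under $\W,\W'\in\Theta$. The covariance $\boldsymbol\Omega$ of the data is block Toeplitz with symbol $f(z)=(\I-\W[z])^{-1}(\I-\W[z])^{-*}$, and its spectrum lies in $[1/4,(1-\rho)^{-2}]$. The resolvent identity gives $\|f(z)-f'(z)\|_F\le2(1-\rho)^{-3}\|(\W-\W')[z]\|_F$. Each Fourier coefficient of $f$ occurs in at most $T+p\le2T$ blocks, so Parseval's identity gives
\[
\|\boldsymbol\Omega-\boldsymbol\Omega'\|_F^2\le8T(1-\rho)^{-6}\|\W-\W'\|_F^2 .
\]
The eigenvalues $\kappa_j$ of $(\boldsymbol\Omega')^{-1/2}\boldsymbol\Omega(\boldsymbol\Omega')^{-1/2}$ are at least $(1-\rho)^2/4$. The divergence is therefore
\[
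\frac12\sum_j(\kappa_j-1-\log\kappa_j)\le\frac12\sum_j\frac{(\kappa_j-1)^2}{\kappa_j}\le C_\rho T\|\W-\W'\|_F^2 .
\]
Put $x=k\log(en/k)$. For small $c_\rho$, all divergences within the family are at most $x/16$.

If $x<12$, apply Le Cam's two-point bound \cite[Chapter 2]{Ts} to a pair $\W_S,\W_{-S}$. These tensors are at least $\delta$ apart, and their divergence is at most $3/4$.

Now let $x\ge12$. We have $|\mathbb S'|\ge\frac12(2n/k)^k$. A Hamming ball of radius $k/16$ in $\{-1,0,1\}^n$ has at most $\sum_{j\le k/16}2^j\binom nj\le(32en/k)^{k/16}$ points. Greedy selection thus yields $M$ elements of $\mathbb S'$ at mutual Hamming distance more than $k/16$, with $\log M\ge x/3-\log2\ge x/4$. The corresponding tensors are at least $\delta/8$ apart. By Fano's inequality, every test among them errs with probability at least $1-(x/16+\log2)/(x/4)>1/2$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{upper}}

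The \emph{type} of a candidate consists of the support of $\mathcal H$ and the numbers $k_i$, $h_i=h(\F_i)$ and $q_i=q(\F_i)$. It determines $d=d(\theta)$. In the eigenbasis of $\bL_i$, the factor $\F_i$ consists of a $k_i\times k_i$ block, then a product of a $q_i\times h_i$ and an $h_i\times k_i$ matrix, and then zeros. The tensors $\V_\theta-\W$ of one type therefore lie in the image of a polynomial map of degree at most $7$ in
\[
\|\mathcal H\|_0+\sum_i(k_i^2+h_iq_i+h_ik_i)\le2d
\]
variables. Apply Lemma \ref{dev} to each type with $x=2d+u$. There are at most $(ek_1k_2k_3/j)^j$ supports of size $j$, and $h_i=0$ if and only if $q_i=0$. Hence
\[
\sum_{\text{types}}e^{-2d}\le\Big(\sum_{j\ge0}e^{-j}\Big)\Big(\sum_{k\ge1}e^{-2k^2}\Big)^3\Big(1+\sum_{h,q\ge1}e^{-2hq}\Big)^3<\frac12 ,
\]
and (\ref{dev1}) holds for all types with probability at least $1-e^{-u}$.

On this event, let $\theta$ be feasible and put $\Delta=\V_\theta-\W$, so that $\hn\Delta\le2b$. By (\ref{loss}), (\ref{dev1}) and $\|\Sig\|\le\omega$,
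\begin{align*}
\big|Q(\V_\theta)-Q(\W)-\|\Delta\|_\Gamma^2\big|
&\le C\sqrt\omega(1+b)\Big(\sqrt{\frac xT}\,\|\Delta\|_\Gamma+\frac xT\sqrt\omega\,b\Big)\\
&\le\frac12\|\Delta\|_\Gamma^2+\frac{\gamma(d(\theta)+u)}T,
\end{align*}
provided that $C_0\ge1$ is large enough. Use this bound on both sides of
\[
Q(\widehat\W)+\gamma d(\widehat\theta)/T\le Q(\V_\theta)+\gamma(d(\theta)+1)/T .
\]
The terms in $d(\widehat\theta)$ cancel, leaving
\[
\tfrac12\|\widehat\W-\W\|_\Gamma^2\le\tfrac32\|\V_\theta-\W\|_\Gamma^2+\gamma(2d(\theta)+2u+1)/T .
\]
Since $d(\theta)\ge3$, this proves (\ref{oracle}).

For (\ref{rate}), take $\theta=(\G,\bP_1\A_1,\bP_2\A_2,\bP_3\A_3)$ with the projectors of Lemma \ref{approx}. By (\ref{hinf}), $\hn{\V_\theta}\le\sqrt p\,\sigma_1$. Since $\V_\theta[z]=\bP_1(\W\times_3\bP_3)[z]\bP_2$, we also have
\[
\hn{\V_\theta}\le\hn\W+\sqrt p\,\|\W\times_3(\I-\bP_3)\|_F\le\hn\W+\sqrt{5p\Phi_3}.
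\]
Thus $\theta$ is feasible. The function $j\log(eR/j)$ increases on $[0,R]$, so $d(\theta)\le d_0+\sum_ih(\bP_i\A_i)q(\bP_i\A_i)$. Inserting (\ref{equiv}), (\ref{proj}) and Lemma \ref{approx} into (\ref{oracle}), and using $\omega\le\gamma$, gives (\ref{rate}). \qed

\section*{Appendix C. Proof of Theorem \ref{minimax}}

On $\Theta$ we have $\varpi\ge1/4$ and $\omega\le(1-\rho)^{-2}$. By (\ref{equiv}), it suffices to treat the Frobenius loss.

\paragraph{Upper bound.} Integrating (\ref{rate}) over $u$ bounds the risk of $\widehat\W$ by $C_\rho(d_0/T+\sum_i\Phi_i)$. The zero candidate with $k_1=k_2=k_3=1$ has $d=3$, so (\ref{oracle}) also bounds the risk by $C_\rho(B^2+1/T)$. If $B^2\ge1/T$, the smaller of these bounds is at most $C_\rho\Psi$. If $B^2<1/T$, the zero estimator has risk at most $B^2\le\Psi$.

\medskip
For the lower bound, it suffices to bound the risk below by each of the four terms of $\Psi$. We use Seginer's theorem \cite{Se}: for a matrix with i.i.d.\ centered entries, the expected spectral norm is at most $C$ times the sum of the expected largest row norm and the expected largest column norm. Put $r_*=\max_ir_i$ and $\mathbf U_i=(\bv_{i,1},\dots,\bv_{i,r_i})$. Below, $c'_\rho>0$ is sufficiently small.

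\paragraph{Step 1: a well-conditioned sparse core.} We construct $\G^0$ with $r_*\le s$ nonzero entries such that all $r_i$ singular values of $\G^0_{(i)}$ lie in $[\sigma_i/2,\sigma_i]$, for each $i$. This claim is symmetric in the modes, so suppose in this step that $r_1=r_*$.

Since $r_1\le r_2r_3$, we may choose $r_1$ distinct cells $(j_a,k_a)$ of an $r_2\times r_3$ array. Choose them to minimize the sum of the squared row counts and squared column counts. Any two row counts differ by at most one: otherwise a cell could be moved within its column from the fuller row to the other, lowering the sum. The same holds for columns.

Set $\G^0_{aj_ak_a}=B/\sqrt{2r_*}$ for $1\le a\le r_1$, and set all other entries to zero. Each column of each unfolding has at most one nonzero entry. Each row of $\G^0_{(i)}$ has between $r_*/(2r_i)$ and $2r_*/r_i$ nonzero entries. So $\G^0_{(i)}(\G^0_{(i)})^\top$ is diagonal with entries in $[\sigma_i^2/4,\sigma_i^2]$, as claimed.

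\paragraph{Step 2: rotating one factor.} Fix a mode $i$ and disjoint index sets $I\subset\{1,\dots,r_i\}$ and $I'\subset\{1,\dots,n_i\}$, of sizes $h,q\ge1$. For $\Z\in\R^{q\times h}$ with $\|\Z\|\le1$, let $\mathbf O(\Z)$ be the orthogonal matrix that acts on the eigenvectors indexed by $I,I'$ as
\[
\begin{pmatrix}(\I-\Z^\top\Z)^{1/2}&-\Z^\top\\ \Z&(\I-\Z\Z^\top)^{1/2}\end{pmatrix}
\]
and fixes the other eigenvectors. Put $\A(\Z)=\mathbf O(\Z)\mathbf U_i$. In the eigenbasis, $\Z$ is a block of $\A(\Z)$. Also $1-\sqrt{1-t^2}\le t$ on $[0,1]$. Hence
\[
\|\A(\Z)-\A(\Z')\|_F\ge\|\Z-\Z'\|_F,\qquad\|\A(\Z)-\mathbf U_i\|_F\le2\|\Z\|_F .
\]
Let $\mathbb S'$ consist of the $q\times h$ sign matrices with $\|S\|\le C_2\sqrt{h\vee q}$. For large $C_2$, Seginer's theorem and Markov's inequality show that $\mathbb S'$ contains half of $\mathbb S(hq,hq)$. Put $\Z_S=\delta S/(\sigma_i\sqrt{hq})$, where
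\begin{equation}\label{delta}
\delta^2\le c'_\rho\min\{hq/T,\ \sigma_i^2(h\wedge q)\}.
\end{equation}
Then $\|\Z_S\|\le1$ and $\|\Z_S\|_F=\delta/\sigma_i$. Let $\W_S$ have core $\G^0$, factor $\A(\Z_S)$ in mode $i$, and factors $\mathbf U_j$ in the other modes. By Step 1, these tensors satisfy the inequalities of Lemma \ref{fano} with $n=k=hq$. They lie in $\Theta$ as soon as $\en_i(\A(\Z_S))\le E_i$. We make two choices of $I$ and $I'$.

First, if $r_i<n_i$, let $(h,q)$ attain the maximum in (\ref{Phi}). Take $I=\{r_i-h+1,\dots,r_i\}$ and $I'=\{r_i+1,\dots,r_i+q\}$, and let $\mathbf D_I,\mathbf D_{I'}$ be the corresponding diagonal matrices of eigenvalues. Then
\[
\en_i(\A(\Z_S))=\tr(\mathbf D_{I'}\Z_S\Z_S^\top)-\tr(\mathbf D_I\Z_S^\top\Z_S)\le(\lambda_{i,r_i+q}-\lambda_{i,r_i+1-h})\,\delta^2/\sigma_i^2 .
\]
So $\delta^2=c'_\rho\Phi_i$ is admissible, and the risk is $\gtrsim_\rho\Phi_i$.

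Second, if $r_*\ge2$, take a mode with $r_i=r_*$, and let $I,I'\subset\{1,\dots,r_*\}$ both have size $\lfloor r_*/2\rfloor$. Now $\A(\Z_S)$ has the same column space as $\mathbf U_i$, so its excess energy is zero. By (\ref{delta}), the risk is $\gtrsim_\rho\min\{r_*^2/T,B^2\}$.

\paragraph{Step 3: the support of the core.} If $s\log(eR/s)<r_*^2$, then $r_*\ge2$ and $d_0\le4r_*^2$, and Step 2 finishes the proof. So assume that $s\log(eR/s)\ge r_*^2$. Then $d_0\le4s\log(eR/s)$. Since $R\le r_*^3$, we also have
\[
s/r_i\ge r_*/\log(eR)\ge\log(eR)/C .
\]
Let $S^\circ\in\R^{r_1\times r_2\times r_3}$ have i.i.d.\ entries, equal to $1$ or $-1$ with probability $s/(2R)$ each and to zero otherwise. The squared row and column norms of $S^\circ_{(i)}$ are at most $2R$ binomial variables $X_a$. Their means are $s/r_i$ and $r_is/R\le s/r_i$, respectively. Thus
\[
\E\max_aX_a\le\log\sum_a\E e^{X_a}\le\log(2R)+(e-1)s/r_i\le Cs/r_i ,
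\]
and Seginer's theorem gives $\E\|S^\circ_{(i)}\|\le C\sqrt{s/r_i}$.

An integer mean of a binomial law is also a median \cite{KB}, so $\|S^\circ\|_0\ge s$ with probability at least $1/2$. Conditionally on this event, keep $s$ of the nonzero entries, chosen uniformly. The result $S$ is uniform on $\mathbb S(R,s)$. Jensen's inequality over the discarded signs gives $\E\|S_{(i)}\|\le2\E\|S^\circ_{(i)}\|$. By Markov's inequality, for large $C_3$ the symmetric set
\[
\mathbb S'=\{S\in\mathbb S(R,s):\|S_{(i)}\|\le C_3\sqrt{s/r_i}\ \text{ for }i=1,2,3\}
\]
contains half of $\mathbb S(R,s)$. The tensors $\W_S=\delta s^{-1/2}\tk{S;\mathbf U_1,\mathbf U_2,\mathbf U_3}$, $S\in\mathbb S'$, belong to $\Theta$ if $\delta\le B/C_3$. They satisfy $\|\W_S-\W_{S'}\|_F=\delta\|S-S'\|_2/\sqrt s\le2\delta$. Lemma \ref{fano} with $\delta^2=c'_\rho\min\{B^2,s\log(eR/s)/T\}$ shows that the risk is $\gtrsim_\rho\min\{B^2,d_0/T\}$. \qed

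\section*{Appendix D. Proofs of Theorem \ref{lap} and Proposition \ref{rrr}}

\begin{proof}[Proof of Theorem \ref{lap}]
Let $(\widetilde\G,\widetilde\A_1,\widetilde\A_2,\widetilde\A_3)$ be a minimizer. Put $\Delta=\widetilde\W-\W$, $J=\sum_i\alpha_i\en_i(\A_i)$ and $\widetilde J=\sum_i\alpha_i\en_i(\widetilde\A_i)$. We compare the minimizer with the representation of $\W$ in Lemma \ref{align}. That representation is feasible, because $\|\G'\|_\infty\le\min_i\|\G_{(i)}\|\le c$, and the rotations do not change $J$. By (\ref{loss}),
\begin{equation}\label{basic}
\tfrac12\|\Delta\|_T^2+\widetilde J\le\Lambda(\Delta)+J+\beta\sqrt{2R}\,\|\Delta\|_F .
\end{equation}

We split $\Lambda(\Delta)$ over dyadic frequency bands. Put $\tau_i=\omega c^2R/\alpha_i$. For $j\ge0$, let $\bP_{ij}$ project onto the span of those $\bv_{i,k}$ with $\lambda_{i,k}-\lambda_{i,r_i}<2^j\tau_i$. Write
\[
\Pi_j\V=\V\times_1\bP_{1j}\times_2\bP_{2j}\times_3\bP_{3j},\qquad D_j=R+\sum_ir_i\rank\bP_{ij}\le D .
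\]
The projectors $\Pi_j$ are nested and equal the identity for large $j$. Summing geometric series gives $\sum_j2^{-j}(D_j+u)\le2(N+u)$.

Let $\mathfrak S_j$ be the set of sums of four Tucker tensors with $r_1\times r_2\times r_3$ cores whose factors have columns in the ranges of the $\bP_{ij}$. It is the image of $\R^{4D_j}$ under a polynomial map of degree $4$. Apply Lemma \ref{dev} with $x=4D_j+u$ to each of these sets. Distinct sets have distinct values of $D_j$, so (\ref{dev2}) holds on all of them outside an event of probability at most $2\sum_{k\ge1}e^{-4k-u}\le e^{-u}$. In particular, $\frac12\|\Delta\|_\Gamma^2\le\|\Delta\|_T^2\le\frac32\|\Delta\|_\Gamma^2$.

Both cores have squared Frobenius norm at most $c^2R$. By (\ref{proj}) and (\ref{two}),
\[
\omega\sum_{j\ge0}2^j\|\W-\Pi_j\W\|_F^2\le\omega c^2R\sum_i\sum_{k>r_i}\|\A_i^\top\bv_{i,k}\|_2^2\,\frac{2(\lambda_{i,k}-\lambda_{i,r_i})}{\tau_i}\le2J ,
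\]
and the same holds for $\widetilde\W$ with $\widetilde J$. Put $\Delta_0=\Pi_0\Delta$, and $\Delta_j=(\Pi_j-\Pi_{j-1})\Delta$ for $j\ge1$. Then $\Delta=\sum_j\Delta_j$ and $\Delta_j\in\mathfrak S_j$, and $\|\Delta_j\|_F\le\|\Delta-\Pi_{j-1}\Delta\|_F$ for $j\ge1$. Hence
\[
\sum_j2^j\|\Delta_j\|_\Gamma^2\le2\|\Delta\|_\Gamma^2+4\omega\sum_j2^j\|\Delta-\Pi_j\Delta\|_F^2\le2\|\Delta\|_\Gamma^2+16(J+\widetilde J).
\]
By (\ref{dev2}) and the Cauchy--Schwarz inequality,
\begin{align*}
\Lambda(\Delta)&\le C\sqrt{\frac{\|\Sig\|}T}\Big(\sum_j2^{-j}(D_j+u)\Big)^{1/2}\Big(\sum_j2^j\|\Delta_j\|_\Gamma^2\Big)^{1/2}\\
&\le\frac18\big(\|\Delta\|_\Gamma^2+J+\widetilde J\big)+\frac{C\|\Sig\|(N+u)}T .
\end{align*}
Also $\beta\sqrt{2R}\|\Delta\|_F\le\|\Delta\|_\Gamma^2/16+8\beta^2R/\varpi$. Substituting into (\ref{basic}) gives
\[
\tfrac1{16}\|\Delta\|_\Gamma^2+\tfrac78\widetilde J\le\tfrac98J+C\|\Sig\|(N+u)/T+8\beta^2R/\varpi ,
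\]
which proves (\ref{lapb}). For the last assertion, compare with $(\G,\A_1,\A_2,\A_3)$ directly. Then (\ref{basic}) holds with $\beta\|\G\|_1$ as its last term, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rrr}]
In the proof of Lemma \ref{approx}, the numbers $h,q$ and the case that occurs do not depend on $\A_i$. Let $\bP_i$ project onto the first $r_i$ eigenvectors if $r_i=n_i$ or in Case 1, and onto the first $r_i+q$ eigenvectors in Case 2. That proof gives $\rank\bP_i\le r_i+T\Phi_i$ and $\sigma_i^2\|(\I-\bP_i)\A_i\|_F^2\le3\Phi_i$.

The feasible differences $\V-\W$ form a quadratic image of a space of dimension at most $D'$. Apply (\ref{dev2}) with $x=D'+u$, and put $\epsilon=C\omega(D'+u)/T$. By (\ref{loss}), with probability at least $1-e^{-u}$, every feasible $\V$ satisfies
\[
\tfrac14\|\V-\W\|_\Gamma^2-\epsilon\le Q(\V)-Q(\W)\le2\|\V-\W\|_\Gamma^2+\epsilon .
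\]
Compare the minimizer with the feasible tensor $\W\times_1\bP_1\times_2\bP_2$. By (\ref{equiv}) and (\ref{proj}), its squared $\Gamma$-distance to $\W$ is at most $3\omega(\Phi_1+\Phi_2)\le3\omega D'/T$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755, 2021.

\bibitem{BBM} A.~Barron, L.~Birg\'e, and P.~Massart. Risk bounds for model selection via penalization. {\em Probab. Theory Related Fields}, 113:301--413, 1999.

\bibitem{BM} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. {\em Ann. Statist.}, 43(4):1535--1567, 2015.

\bibitem{Br} A.~Brudnyi. Banach spaces of polynomials as ``large'' subspaces of $\ell^\infty$-spaces. arXiv:1402.2303, 2014.

\bibitem{CLM} T.~T. Cai, H.~Li, and R.~Ma. Optimal structured principal subspace estimation: Metric entropy and minimax rates. arXiv:2002.07624, 2020.

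\bibitem{HWZ} R.~Han, R.~Willett, and A.~R. Zhang. An optimal statistical and computational framework for generalized tensor estimation. {\em Ann. Statist.}, 50(1):1--29, 2022.

\bibitem{RV} {\em High-dimensional autoregressive time series modeling for realized volatility matrices}. Preprint, arXiv:2612.43554.

\bibitem{HCYY} Z.~Huang, Z.~Chen, F.~Yao, and Y.~Yang. Tensor recovery with heterogeneous mode structures. arXiv:2611.30435, 2026.

\bibitem{KB} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. {\em Statist. Neerlandica}, 34(1):13--18, 1980.

\bibitem{KR} V.~Koltchinskii and P.~Rangel. Low rank estimation of smooth kernels on graphs. {\em Ann. Statist.}, 41(2):604--640, 2013.

\bibitem{NW} S.~Negahban and M.~J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. {\em Ann. Statist.}, 39(2):1069--1097, 2011.

\bibitem{RW} M.~Rei\ss{} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. {\em Ann. Statist.}, 48(2):1098--1123, 2020.

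\bibitem{RuV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. {\em Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem{Se} Y.~Seginer. The expected norm of random matrices. {\em Combin. Probab. Comput.}, 9(2):149--166, 2000.

\bibitem{Ts} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\bibitem{VL} V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. {\em Ann. Statist.}, 41(6):2905--2947, 2013.

\bibitem{WZL} D.~Wang, Y.~Zheng, and G.~Li. High-dimensional low-rank tensor autoregressive time series modeling. {\em J. Econometrics}, 238(1):105544, 2024.

\bibitem{WZLL} D.~Wang, Y.~Zheng, H.~Lian, and G.~Li. High-dimensional vector autoregressive time series modeling via tensor decomposition. {\em J. Amer. Statist. Assoc.}, 117(539):1338--1356, 2022.

\bibitem{XNZ} S.~Xia, M.~K. Ng, and X.~Zhang. Sparse Tucker decomposition and graph regularization for high-dimensional time series forecasting. arXiv:2601.00377, 2026.

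\bibitem{YEF} O.~K. Y\"uksel, M.~Even, and N.~Flammarion. Long-context linear system identification. In {\em International Conference on Learning Representations}, 2025.

\bibitem{ZK} Y.~Zhang and J.~Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174, 2025.

\end{thebibliography}
\end{document}
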